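\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ep}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\idx}{\mathfrak{R}_{A,B}}
\newcommand{\wmm}{w_{\mathrm{mm}}}
\newcommand{\wls}{w_{\mathrm{ls}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\allowdisplaybreaks

\title[Relative Fairness by Single Examples]{Relative Fairness by Single Examples:\\ The Implicit Bias of Negative Client Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Federated learning with relative fairness trains a model against a set of client weights, some of which are negative. We ask which classifier this produces when the model can fit all of the training data. For overparameterized logistic regression on generic data, with stochastic gradients and local steps, we prove almost sure convergence in direction and determine exactly which limits other than the max-margin classifier can occur. In each of them, a negatively weighted client has exactly one support vector: its loss is raised to the level of the other clients by a single training example. The ratio of the largest to the smallest client loss tends either to one or to infinity. With one example per client, the limit reached from zero jumps from the max-margin classifier to the least-squares interpolator at an explicit value of the fairness coefficient. In a Gaussian model, the classifiers that are perfectly fair on the training data solve an asymmetric least-squares problem in which an advantaged client has effective sample size one, so the disparity on fresh data can persist as the sample grows.
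\end{abstract}

\maketitle

\section{Introduction}

A common way to make federated learning fair is to reweight the clients. Distributionally robust optimization (DRO) gives more weight to the clients with large losses \cite{mohri,yu}. Nakakita, Kaneko, Takamaeda-Yamazaki and Imaizumi \cite{nakakita} go further. They measure \emph{relative unfairness} by the ratio of the large client losses to the small ones, and reduce it by giving \emph{negative} weights to the clients with small losses. A coefficient $\varphi\in[0,1)$ sets the size of these weights. They prove that the ratio at the exact solution is non-increasing in $\varphi$, and they analyze an algorithm, \textsc{Scaff-PD-IA}, for strongly convex losses.

Many models can drive every training loss to zero, and this changes the problem. The objective then has no minimizer, and the algorithm selects the classifier. For positive weights the selection is known: the iterates turn toward the max-margin classifier, just as they do without reweighting \cite{soudry,xu,zhai}. A ratio of losses, however, keeps its meaning while the losses vanish, and negative weights lie outside these results. We therefore ask:
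\begin{quote}
\emph{Which classifier does relatively fair training select when the model interpolates, and by what means does it bring the clients' losses together?}
\end{quote}

We answer this for linear classifiers with the logistic loss. Our contributions are the following.

\textbf{Convergence.}
For every $\varphi<1$ and every initial point, the nonconvex objective decays like $1/t$, and almost surely $\theta_t=w\log t+O(1)$ for one of finitely many vectors $w$ (Theorem \ref{thm:conv}).

\textbf{Classification of limits.}
Our main result is a necessary and sufficient condition for a limit other than the max-margin classifier to occur (Theorem \ref{thm:main}). It implies that almost all of the loss of a negatively weighted client ends up on one example, however many examples that client holds.

\textbf{Thresholds.}
A small $\varphi$ has no effect on the limit direction. A large $\varphi$ makes training from zero perfectly fair in the limit. With one example per client we find the exact threshold (Theorem \ref{thm:threshold}).

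\textbf{Generalization.}
In a Gaussian model we compute the margins that the fair limits give to fresh examples (Theorem \ref{thm:fresh}).

\subsection{Related Works}

Gradient descent on separable logistic regression converges in direction to the max-margin classifier \cite{soudry}. Fixed positive weights do not change this \cite{byrd,xu}. The closest result to ours is Theorem 7 of Zhai et al.\ \cite{zhai}. It covers linearly independent data and time-varying weights that stay away from zero and are positive. It shows that if the risk vanishes and the direction converges, then the limit is max-margin. Other biases have been obtained by altering the loss \cite{kini,wangpoly}. We keep the loss and allow weights of both signs. Negative weights also appear in risk extrapolation \cite{krueger} and in NegDRO \cite{negdro}, whose theory concerns the recovery of a causal linear regression.

Fairness penalties have been observed to overfit in large models \cite{cherepanova,veldanda}, and Wald et al.\ \cite{wald} construct distributions on which no interpolating rule is invariant. Our results complement these by identifying the classifiers that a fair objective selects on a given data set.

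Our proofs borrow several ideas. We smooth the objective with Moreau envelopes as in \cite{dd}, and our first Lyapunov function is a variant of the normalized margin of \cite{lyu}. That noise drives stochastic approximation away from unstable points goes back to \cite{pemantle,brandiere}. The reduction of a nonsmooth recursion to a smooth one on an active manifold is from \cite{bianchi,ddj}. Those theorems do not apply directly here: our iterates diverge, and our noise can vanish in the unstable directions during individual rounds. We therefore prove the version that we need.

\subsection{Notation}
We write $[m]=\{1,\ldots,m\}$, and $\|\cdot\|$ is the Euclidean norm. For a vector $x$, its entries in decreasing order are $x_{[1]}\ge x_{[2]}\ge\cdots$, its positive and negative parts are $x_+$ and $x_-$, and $x(I)=\sum_{i\in I}x_i$. We put $\osc(x)=\max_ix_i-\min_ix_i$. The entrywise product is $\odot$. A \emph{level set} of $x$ is a maximal set of indices on which $x$ is constant; it occupies an interval of ranks in the decreasing order. Positive constants $c,C$ may change from line to line.

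\section{Preliminary}

\subsection{The Relative Fairness Objective}
There are $n\ge2$ clients with $N$ examples each, and $M=nN$. Example $k\in[M]$ belongs to client $i(k)$, and $z_k\in\R^d$ is its feature vector multiplied by its label $\pm1$. Let $K=(\ip{z_k}{z_j})_{k,j}$, and let $P:\R^M\to\R^n$ sum the coordinates of each client. With $\ell(u)=\log(1+e^{-u})$, the losses of the examples and of the clients are
\[
l_k(\theta)=\ell(\ip{z_k}{\theta})/N,\qquad f(\theta)=P\,l(\theta).
\]

We use the conditional Value-at-Risk ambiguity sets of \cite{nakakita}. Fix integers $a,b\ge1$ with $a+b\le n$. Let $A$ and $B$ consist of the probability vectors whose entries are at most $1/a$ and $1/b$, respectively. The \emph{relative unfairness index} $\idx(\theta)$ is the mean of the $a$ largest client losses divided by the mean of the $b$ smallest. This covers the 20:20 ratio, the Palma ratio and, for $a=b=1$, the max/min ratio. The \emph{integrated ambiguity set} is $\Lambda_\varphi=(A-\varphi B)/(1-\varphi)$, and the objective is
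\[
G(\theta)=h(f(\theta)),\qquad h(F)=\max_{\lambda\in\Lambda_\varphi}\ip{\lambda}{F}=\sum_{j=1}^n\omega_jF_{[j]},\qquad
\omega_j=\frac{1}{1-\varphi}\Bigl(\frac{\mathbb I\{j\le a\}}{a}-\varphi\frac{\mathbb I\{j>n-b\}}{b}\Bigr).
\]
Thus $\Lambda_\varphi$ is the convex hull of the permutations of $\omega$. We write $\partial h(F)$ for the set of maximizers $\lambda$.

\subsection{Learning Algorithm}
We study \textsc{Scaff-PD-IA} on $\R^d$ with constant step sizes, with its proximal dual step replaced by exact maximization. A stochastic gradient is $\tilde\nabla f_i=\pi^{-1}\sum_k\nabla l_k$, summed over a fresh batch that contains each example of client $i$ independently with probability $\pi\in(0,1]$. Fix $J\ge1$, a server step $\eta\le1$, and a local step $0<\eta'\le\eta/J$. Round $t=1,2,\ldots$ is as follows.
\begin{enumerate}
\item The server picks $\lambda_t\in\partial h(f(\theta_t))$ by a fixed measurable rule.
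\item Client $i$ sends $c_i=\tilde\nabla f_i(\theta_t)$ and receives $\bar c=\sum_j\lambda_{t,j}c_j$.
\item From $u_{i,0}=\theta_t$, it runs $u_{i,j}=u_{i,j-1}-\eta'(\tilde\nabla f_i(u_{i,j-1})-c_i+\bar c)$ for $j\in[J]$.
\item The server sets $\theta_{t+1}=\theta_t-\frac{\eta}{\eta'J}\sum_i\lambda_{t,i}(\theta_t-u_{i,J})$.
\end{enumerate}
For $J=1$ this is stochastic subgradient descent on $G$.

\subsection{Assumption}
Suppose that the $z_k$ are linearly independent. For a nonempty $S\subset[M]$, let $w_S=\sum_{k\in S}\alpha^S_kz_k$ be the shortest vector with $\ip{z_k}{w_S}=1$ for all $k\in S$. The \emph{least-squares interpolator} is $\wls=w_{[M]}$. The \emph{max-margin classifier} $\wmm$ is the shortest vector with $\ip{z_k}{w}\ge1$ for all $k$.

\begin{assumption}[overparameterization and general position]\label{ass}
The vectors $z_1,\ldots,z_M$ are linearly independent. For all nonempty $S'\subset S\subset[M]$ we have $\alpha^S(S')\ne0$. For all nonempty $S''\subsetneq S'$, the ratio $\alpha^S(S'')/\alpha^S(S')$ is not of the form $\omega(R')/\omega(R)$ with $R,R'\subset[n]$ and $\omega(R)\neq0$.
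\end{assumption}

For each $\varphi$ and $d\ge M$, this holds for Lebesgue-almost every data set. Indeed, it asks $\alpha^S$ to avoid finitely many hyperplanes. The vector $\alpha^S$ is a rational function of the data, and it takes every value in $(0,\infty)^S$ on orthogonal data.

\section{Theory on the Limits of Training}

\subsection{Convergence Statement}
The candidates for the limit satisfy conditions like those of a support vector machine, except that the multipliers can be negative.

\begin{definition}[Equilibrium]
A nonzero $Y\in[0,\infty)^M$, with $F=PY$, is an \emph{equilibrium} if for some $\lambda\in\partial h(F)$ the vector $w=\sum_k\lambda_{i(k)}Y_kz_k$ satisfies
\[
\ip{z_k}{w}=1\ \text{ when }Y_k>0,\qquad \ip{z_k}{w}>1\ \text{ when }Y_k=0.
\]
The elements of $S=\{k:Y_k>0\}$ are its \emph{support vectors}. Client $i$ is \emph{negative} if $F_i>0$ and $\lambda_i<0$. The equilibrium is \emph{signed} if it has a negative client.
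\end{definition}

Linear independence gives $w=w_S$ and $\lambda_{i(k)}Y_k=\alpha^S_k$ on $S$. Hence $Y$ determines $w$ and every $\lambda_i$ with $F_i>0$. By the Karush--Kuhn--Tucker conditions, $w\ne\wmm$ exactly when $Y$ is signed.

\begin{theorem}\label{thm:conv}
Let $\varphi\in[0,1)$ and let Assumption \ref{ass} hold. There are finitely many equilibria, and there is $\eta_0>0$ with the following property. For every $\eta\le\eta_0$ and every $\theta_1\in\R^d$, almost surely there is an equilibrium $Y$, with classifier $w$, such that
\[
\eta t\,l(\theta_t)\to Y\qquad\text{and}\qquad\theta_t-w\log t\ \text{ converges}.
\]
\end{theorem}

We call $Y$ the \emph{limit} of the run, and we assume $\eta\le\eta_0$ from now on. The index $\idx(\theta_t)$ converges in $[1,\infty]$ to the corresponding ratio for $F=PY$. In particular, it tends to $1$ if and only if $F$ is constant.

\subsection{Which Equilibria Occur}

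\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, let $\pi<1$, and let $Y$ be a signed equilibrium. Consider two conditions:
\begin{enumerate}
\item[(S1)] every negative client owns exactly one support vector;
\item[(S2)] $\lambda(I)>0$ for every level set $I$ of $F$ on which $F$ is positive.
\end{enumerate}
If either condition fails, then $Y$ is the limit with probability zero from every $\theta_1$. If both hold, then for every $\varepsilon>0$ there is a nonempty open set of initial points from which $Y$ is the limit with probability at least $1-\varepsilon$.
\end{theorem}

The reason for (S1) is that a negative client performs gradient ascent. Ascent pushes hardest on the example whose loss is already largest, so an even spread of the client's loss is unstable. In the limit one example has loss of order $1/t$, and all other examples of that client have polynomially smaller losses.

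\begin{corollary}\label{cor}
Let Assumption \ref{ass} hold and let $\pi<1$.
\begin{enumerate}
\item[(i)] Almost surely, either $w=\wmm$, or $F_{[a]}=F_{[n-b+1]}>0$ and every negative client sits at this level with a single support vector.
\item[(ii)] If $a=b=1$, then almost surely $\idx(\theta_t)\to1$ or $\idx(\theta_t)\to\infty$. In the second case $w=\wmm$.
\end{enumerate}
\end{corollary}

\begin{remark}
The signed limits are produced by the dynamics. Since $G$ is within constant factors of $\max_kl_k$, an exact minimizer of $G$ over the ball of radius $R$ has smallest margin at least $R/\|\wmm\|-O(1)$. Its direction therefore tends to that of $\wmm$ for every $\varphi<1$, as in \cite{rosset}. If some client owns no support vector of $\wmm$, the max/min ratio of the exact solutions diverges with $R$. The next section shows that the ratio of the iterates can still tend to $1$.
\end{remark}

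\section{Dependence on the Coefficient $\varphi$}

For $N=1$, put $p=K^{-1}\one/\ip{\one}{K^{-1}\one}$ and
\[
\varphi_c=\min\{\varphi\in[0,1):p\in\Lambda_\varphi\}.
\]
The minimum exists because the sets $\Lambda_\varphi$ increase continuously to the hyperplane $\{\ip{\lambda}{\one}=1\}$; see \eqref{eq:grow}. For $a=b=1$, $\Lambda_\varphi$ is the part of this hyperplane on which $\|\lambda_-\|_1\le\varphi\|\lambda_+\|_1$, so that $\varphi_c=\|p_-\|_1/\|p_+\|_1$.

\begin{theorem}\label{thm:threshold}
Let Assumption \ref{ass} hold. Below, $C$ does not depend on $\eta$.
\begin{enumerate}
\item[(i)] There is $\underline\varphi>0$, depending only on the data, such that for $\varphi<\underline\varphi$ we have $w=\wmm$ almost surely from every $\theta_1$.
\item[(ii)] There is $\overline\varphi<1$, depending only on $n$, $N$ and a bound on the condition number of $K$, such that for $\varphi>\overline\varphi$ and $\theta_1=0$ we have $\idx(\theta_t)\to1$ with probability at least $1-C\eta$.
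\item[(iii)] Let $N=1$. If $\varphi>\varphi_c$ and $\theta_1=0$, then $\idx(\theta_t)\to1$ and $w=\wls$ with probability at least $1-C\eta$. If $\varphi<\varphi_c$, then $\lim_t\idx(\theta_t)>1$ almost surely from every $\theta_1$; if also $a=b=1$, this limit is infinite and $w=\wmm$.
\end{enumerate}
\end{theorem}

Suppose that some client owns no support vector of $\wmm$. Then the fair limits in (ii) are signed, so Theorem \ref{thm:main} describes what ordinary training from zero does. The threshold in (iii) can be small.

\begin{example}[Isotropic data]
Let $N=a=b=1$, let the $z_k$ be independent standard Gaussian vectors, and let $n\to\infty$ with $n/d\to\kappa\in(0,1)$. Rotating $\one/\sqrt n$ to a coordinate axis gives $np=\one-\sqrt n\,x$. Here $x\in\one^\perp$ is distributed as the coefficient vector for regressing one Gaussian vector on $n-1$ others. It is isotropic in $\one^\perp$, and $\|x\|^2\to s^2:=\kappa/(1-\kappa)$. Hence $\varphi_c\to\Ep(1+sZ)_-/\Ep(1+sZ)_+$ in probability, with $Z$ standard normal. For $\kappa=1/2$ this is about $0.077$.
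\end{example}

\section{Generalization Analysis}

We now ask how much of the fairness carries over to fresh examples. Fix $n$, $N$, $\sigma>0$ and client means $\bar z_1,\ldots,\bar z_n\in\R^{d_0}\subset\R^d$. Draw $z_k\sim\mathcal N(\bar z_{i(k)},\sigma^2I_d/d)$ independently. For $m\ge0$, let $u_m$ be the minimizer of
\begin{equation}\label{eq:expectile}
\sigma^2\|u\|^2+\sum_{i=1}^n\Bigl(N\,(1-\ip{\bar z_i}{u})_+^2+m\,(\ip{\bar z_i}{u}-1)_+^2\Bigr).
\end{equation}
This is a ridge version of asymmetric least squares \cite{newey}. Let $\mathcal W_d$ be the set of classifiers of those equilibria, for any $\varphi$, that have constant $F$ and satisfy (S1). For $\pi<1$, Theorem \ref{thm:main} shows that almost every run with $\idx(\theta_t)\to1$ has $w\in\mathcal W_d$.

\begin{theorem}\label{thm:fresh}
As $d\to\infty$, for every client $i$, in probability,
\[
\ip{\bar z_i}{\wmm}\to\ip{\bar z_i}{u_0},\qquad
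\max_{w\in\mathcal W_d}|\ip{\bar z_i}{w-u_1}|\to0,\qquad
\ip{\bar z_i}{\wls}\to\ip{\bar z_i}{u_N}.
\]
The norms of all these classifiers are bounded in probability.
\end{theorem}

A fresh example of client $i$ therefore has margin $\ip{\bar z_i}{u_1}+o_P(1)$ under a fair limit. In \eqref{eq:expectile}, a client whose mean margin is below $1$ counts with all $N$ of its examples. An advantaged client counts with none under $\wmm$, with all $N$ under $\wls$, and with \emph{one} under relatively fair training. The value of $\varphi$ does not enter.

\begin{example}
Let $\bar z_1=(1,1)$, $\bar z_2=(1,2)$ and $\sigma=1$. As $N\to\infty$, the two clients' margins tend to $(1,3/2)$ under $u_0$, to $(1,4/3)$ under $u_1$, and to $(1,1)$ under $u_N$. Perfect fairness on the training data removes only a third of the gap, although least squares on the same data removes all of it.
\end{example}

\section{Conclusion}

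Negative client weights can change the implicit bias of logistic regression and make the training losses equal in the limit. They do so through one example per negative client, which limits their effect on fresh data. Our analysis is confined to linear models, linearly independent examples and an exact dual step. It does not cover neural networks or finite dual step sizes. When several stable equilibria coexist, it does not give the probability of each.

\appendix

\section{Technical Results}

Put $\bar G=\min\{G,1\}$, $G_t=G(\theta_t)$ and $g_k(\theta)=-\ell'(\ip{z_k}{\theta})/N$. We write $\Ep_t$ and $\Pr_t$ for conditioning on the history up to $\theta_t$. In this section, constants do not depend on $\eta$ or $\theta_1$. From $-\ell'=1-e^{-\ell}$ we obtain
\begin{equation}\label{eq:logistic}
\tfrac12\min\{\ell,1\}\le-\ell'\le\min\{\ell,1\},\qquad0\le\ell''\le-\ell',\qquad-\ell'=\ell\,(1+O(\ell)).
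\end{equation}
In particular, $\log\ell$ is $1$-Lipschitz. A function is \emph{$\rho$-weakly convex} if adding $\rho\|\cdot\|^2/2$ makes it convex. Since $G$ is a maximum of finitely many smooth functions,
\[
\partial G(\theta)=\Bigl\{-\sum_k\lambda_{i(k)}g_k(\theta)z_k:\lambda\in\partial h(f(\theta))\Bigr\},\qquad\partial\log G=\partial G/G.
\]

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] $G\asymp\max_kl_k$. On a ball of fixed radius around $\theta$, we have $G\asymp G(\theta)$, and the gradient and Hessian of each $l_k$ are $O(\bar G(\theta))$.
\item[(ii)] Every element of $\partial G(\theta)$ has norm $\asymp\bar G(\theta)$.
\item[(iii)] Both $G$ and $\log G$ are Lipschitz and weakly convex on $\R^d$.
\item[(iv)] The increments of $\theta_t$ lie in the span of the $z_k$, and
\begin{equation}\label{eq:rec}
\theta_{t+1}=\theta_t+\eta\sum_k\lambda_{t,i(k)}\zeta_{t,k}\,g_k(\theta_t)z_k+O(\eta^2\bar G_t^2).
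\end{equation}
The $\zeta_{t,k}$ are bounded, independent of each other and of the past, and have mean $1$ and variance $(1-\pi)/(\pi J)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The uniform vector lies in $\Lambda_\varphi$, so $\frac1n\sum_if_i\le G\le\max_if_i/(1-\varphi)$. The rest follows from \eqref{eq:logistic}.

(ii) The upper bound follows from (i). Since $\sum_k\lambda_{i(k)}l_k=G$, some $k$ has $\lambda_{i(k)}l_k\ge G/M$. As $\lambda_{i(k)}\le C$ and $l_k\le nG$, this forces $\lambda_{i(k)}\ge c$ and $l_k\ge cG$. Hence $\lambda_{i(k)}g_k\ge c\bar G$, and linear independence gives the lower bound.

(iii) The Lipschitz bounds follow from (ii). The function $G$ is a maximum of functions with bounded Hessians, so it is weakly convex. Let $x\in\partial\log G(\theta)$ come from the weight $\lambda$. For $\|u\|\le1$, part (i) gives
\[
G(\theta+u)\ge\ip{\lambda}{f(\theta+u)}\ge G(\theta)\bigl(1+\ip{x}{u}-C\|u\|^2\bigr).
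\]
So $\log G(\theta+u)\ge\log G(\theta)+\ip{x}{u}-C\|u\|^2$ for $\|u\|\le c$. The Lipschitz bound extends this to all $u$.

(iv) Since $\sum_i\lambda_{t,i}=1$, the control variates cancel at the server:
\[
\theta_{t+1}=\theta_t-\frac\eta J\sum_{i,j}\lambda_{t,i}\tilde\nabla f_i(u_{i,j-1}).
\]
All gradients are bounded, so $\|u_{i,j}-\theta_t\|\le C$. By (i), this improves to $C\eta\bar G_t$. By (i) again, evaluating the same batches at $\theta_t$ changes each gradient by $O(\eta\bar G_t^2)$. Let $\zeta_{t,k}$ be the number of local batches containing $k$, divided by $\pi J$.
\end{proof}

We use the following standard facts on Moreau envelopes; see \cite{dd}. Let $\Psi$ be $L$-Lipschitz and $\rho$-weakly convex, and let $0<\mu\le1/(2\rho)$. Put $\Psi_\mu(\theta)=\min_{\theta'}\{\Psi(\theta')+\|\theta'-\theta\|^2/(2\mu)\}$, with minimizer $\hat\theta$, and put $\Psi_0=\Psi$. Then $\nabla\Psi_\mu(\theta)=(\theta-\hat\theta)/\mu\in\partial\Psi(\hat\theta)$, so that $\|\theta-\hat\theta\|\le L\mu$. Moreover,
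\begin{equation}\label{eq:moreau}
\begin{gathered}
\Psi_\mu(\theta+u)\le\Psi_\mu(\theta)+\ip{\nabla\Psi_\mu(\theta)}{u}+\|u\|^2/(2\mu),\\
\ip{x}{\nabla\Psi_\mu(\theta)}\ge(1-\rho\mu)\|\nabla\Psi_\mu(\theta)\|^2\quad\text{for }x\in\partial\Psi(\theta),\\
0\le\Psi_{\mu'}-\Psi_\mu\le L^2(\mu-\mu')/2\quad\text{for }0\le\mu'\le\mu.
\end{gathered}
\end{equation}
The first line uses $\hat\theta$ as a competitor at $\theta+u$. The second is the monotonicity of $\partial\Psi+\rho\,\mathrm{id}$ between $\theta$ and $\hat\theta$. The third follows from $\partial_\mu\Psi_\mu=-\|\nabla\Psi_\mu\|^2/2$.

\begin{lemma}\label{lem:rate}
There is $\eta_0>0$ such that for $\eta\le\eta_0$, almost surely $c\le\eta tG_t\le C$ for all large $t$. If $\theta_1=0$, then also $\Ep\sum_t\eta^2\bar G_t^2\le C\eta$ and $\Pr(\sup_tG_t>1)\le C\eta$.
\end{lemma}

\begin{proof}
Let $H$ be the Moreau envelope of $G$ for a fixed $\mu$, so small that $G\le H+0.1$. Put $H_t=H(\theta_t)$. Lemma \ref{lem:basic} gives $H\asymp G$ and $\|\nabla H\|\asymp\bar G$. By \eqref{eq:rec} and \eqref{eq:moreau}, for small $\eta$,
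\[
\Ep_tH_{t+1}\le H_t-c\eta\bar G_t^2,\qquad|H_{t+1}-H_t|\le C\eta\bar G_t^2.
\]
Hence $\Ep\sum_t\eta\bar G_t^2\le CH_1$, and $G_t\to0$. When $G_t\le1$, the increment of $1/H_t$ is at most $C\eta$ in absolute value, and by Jensen's inequality its conditional mean is at least $c\eta$. The strong law for bounded martingale differences gives the first claim.

If $\theta_1=0$, then $H_1\le\log2<0.7$. So $G_t>1$ forces the martingale part of $H_t$ to exceed $0.2$. Its total variance is at most $C\eta^2\Ep\sum_t\bar G_t^4\le C\eta$, and Doob's inequality applies.
\end{proof}

\begin{lemma}\label{lem:seq}
Let $\gamma_t,e_t\ge0$ satisfy $\gamma_t\to0$, $\sum\gamma_t=\infty$ and $\sum\gamma_te_t<\infty$. Let $x_t$ be bounded, with $\|x_{t+1}-x_t\|\le C\gamma_t$. Then every limit point of $x_t$ is approached along a subsequence on which $e_t\to0$. If there are finitely many limit points, then $x_t$ converges.
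\end{lemma}

\begin{proof}
Fix $\varepsilon>0$. Every sufficiently late window of times with $\sum\gamma_t\in[\varepsilon,2\varepsilon]$ contains a time with $e_t\le\varepsilon$, and $x_t$ moves by at most $2C\varepsilon$ within it. This proves the first claim. The second holds because the steps tend to zero.
\end{proof}

By Rado's description of the permutohedron \cite{rado}, $\lambda\in\partial h(F)$ if and only if the following holds for each level set $I$ of $F$, occupying the ranks $R$:
\begin{equation}\label{eq:rado}
\lambda(I)=\omega(R),\qquad\lambda(I')\le\omega(R')\quad\text{for }\varnothing\ne I'\subsetneq I,
\end{equation}
where $R'$ consists of the first $|I'|$ ranks of $R$. In particular, $\lambda_i\ge\min_{j\in R}\omega_j$ for $i\in I$. We call a level set \emph{positive} if $F>0$ on it.

\begin{lemma}\label{lem:eq}
Under Assumption \ref{ass} there are finitely many equilibria. For a signed equilibrium, let $\mathcal L\subset\R^n$ be the space of vectors that vanish where $F=0$ and sum to zero on every positive level set. Then $\partial h(F)-\lambda$ is contained in $\mathcal L$ and is a neighborhood of $0$ in $\mathcal L$.
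\end{lemma}

\begin{proof}
For $I\subset[n]$ let $S_I=\{k\in S:i(k)\in I\}$. On a positive level set $I$ with value $F_I$, we have $F_I\,\omega(R)=\alpha^S(S_I)\ne0$. So $S$ and the ordered list of level sets determine $F$. They then determine $\lambda_i=\alpha^S(S_{\{i\}})/F_i$ for $F_i>0$, and $Y_k=\alpha_k^S/\lambda_{i(k)}$ for $k\in S$. This proves finiteness.

On a positive level set, $\lambda(I')/\lambda(I)=\alpha^S(S_{I'})/\alpha^S(S_I)$. By Assumption \ref{ass}, all inequalities in \eqref{eq:rado} are therefore strict there. The level set of a negative client contains a rank greater than $n-b$. The clients with $F_i=0$ occupy later ranks, on which $\omega$ is constant. So all elements of $\partial h(F)$ agree on these clients.
\end{proof}

\section{Proof of Theorem \ref{thm:conv}}

Finiteness is in Lemma \ref{lem:eq}. Below, $t$ is large, and constants may depend on $\eta$ and on the sample path. Put $\epsilon_t=\eta G_t$, which is $\asymp1/t$ by Lemma \ref{lem:rate}, and put $s_t=1+\sum_{j<t}\epsilon_j$. Then \eqref{eq:rec} reads
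\[
\theta_{t+1}=\theta_t+\epsilon_t(v_t+\xi_t)+O(t^{-2}),\qquad-v_t\in\partial\log G(\theta_t),
\]
where $\xi_t$ is a bounded martingale difference. Since $\sum\epsilon_t^2<\infty$, the series $\sum\epsilon_t\ip{x_t}{\xi_t}$ converges almost surely for each adapted, pathwise bounded sequence $x_t$.

Apply \eqref{eq:moreau} to $\Psi=\log G$ with $\mu_t=t^{-1/2}$. Put $\psi_t=-\Psi_{\mu_t}(\theta_t)$ and $\hat v_t=-\nabla\Psi_{\mu_t}(\theta_t)$. Then $-\hat v_t\in\partial\log G(\hat\theta_t)$ with $\hat\theta_t-\theta_t\to0$, and
\begin{equation}\label{eq:energy}
\psi_{t+1}\ge\psi_t+\epsilon_t\|\hat v_t\|^2+\epsilon_t\ip{\hat v_t}{\xi_t}-Ct^{-3/2}.
\end{equation}

Let $m_{t,k}=\ip{z_k}{\theta_t}$ and $\underline m_t=\min_km_{t,k}$. By Lemma \ref{lem:basic}(i), $\psi_t=\underline m_t+O(1)=\log t+O(1)$. Both $v_t$ and $\hat v_t$ have the form $\sum_kq_kz_k$ with $q_k=\lambda_{i(k)}g_k/G$, evaluated at $\theta_t$ and $\hat\theta_t$ respectively. For both, \eqref{eq:logistic} gives
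\begin{equation}\label{eq:q}
\sum_kq_k=1+O(1/t),\qquad|q_k|\le Ce^{-(m_{t,k}-\underline m_t)}.
\end{equation}
Since $xe^{-x}$ is bounded on $[0,\infty)$, it follows that
\begin{equation}\label{eq:euler}
\ip{v_t}{\theta_t}=\psi_t+O(1),\qquad\ip{\hat v_t}{\theta_t}=\psi_t+O(1).
\end{equation}

\paragraph{\textbf{Step i: the direction.}}
Put $y_t=\theta_t/s_t$ and $\gamma_t=\epsilon_t/s_{t+1}$. Then $\sum\gamma_t=\infty$, the sequence $y_t$ is bounded, and
\[
y_{t+1}=y_t+\gamma_t(v_t+\xi_t-y_t)+O(t^{-2}).
\]
The sequence $\mathcal E_t=\psi_t/s_t-\|y_t\|^2/2$ is bounded. By \eqref{eq:energy} and \eqref{eq:euler},
\begin{align*}
\mathcal E_{t+1}-\mathcal E_t&\ge\gamma_t\bigl(\|\hat v_t\|^2-\psi_t/s_t-\ip{y_t}{v_t}+\|y_t\|^2+\ip{\hat v_t-y_t}{\xi_t}\bigr)-Ct^{-3/2}\\
&\ge\gamma_t\|\hat v_t-y_t\|^2+\gamma_t\ip{\hat v_t-y_t}{\xi_t}-C\gamma_t/s_t-Ct^{-3/2}.
\end{align*}
As $\gamma_t/s_t=1/s_t-1/s_{t+1}$ is summable, we get $\sum\gamma_t\|\hat v_t-y_t\|^2<\infty$.

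Let $\bar v$ be a limit point of $y_t$, and let $S$ be the set of $k$ minimizing $\ip{z_k}{\bar v}$. By Lemma \ref{lem:seq}, both $y_t$ and $\hat v_t$ tend to $\bar v$ along a subsequence. By \eqref{eq:q}, $\bar v=\sum_{k\in S}\bar q_kz_k$ with $\sum_k\bar q_k=1$. Hence $\bar v\ne0$, and $\ip{z_k}{\bar v}=\|\bar v\|^2$ on $S$. So $\bar v=w_S/\|w_S\|^2$, and $\ip{z_k}{w_S}>1$ off $S$. There are finitely many such points, so $y_t\to\bar v$. Write $w=w_S$. Note that $\bar q_k=\alpha^S_k/\|w\|^2\ne0$ on $S$.

\paragraph{\textbf{Step ii: the proportions of the losses.}}
Off $S$, \eqref{eq:q} now gives $|q_k|\le Ce^{-cs_t}$. Therefore
\begin{equation}\label{eq:along}
\ip{\bar v}{v_t}\text{ and }\ip{\bar v}{\hat v_t}\text{ both equal }\|\bar v\|^2+O(t^{-1}+e^{-cs_t}),
\end{equation}
and these errors are summable against $\epsilon_t$. Put $V_t=\ip{\bar v}{\theta_t}-\psi_t$. By \eqref{eq:energy} and \eqref{eq:along},
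\[
V_t\le C-\sum_{j<t}\epsilon_j\|\hat v_j-\bar v\|^2.
\]
Let $o_t=\max_{k\in S}m_{t,k}-\underline m_t$. Step i gives $o_t/s_t\to0$, and $|V_t|\le C(1+o_t)$ because $\sum_k\bar q_k=1$.

Suppose that $\sum\epsilon_t\|\hat v_t-\bar v\|^2=\infty$. Then $V_t\to-\infty$, so $o_t\to\infty$. By \eqref{eq:q}, at every late time some $k\in S$ has a coefficient in $\hat v_t$ of size at most $|\bar q_k|/2$. Thus $\|\hat v_t-\bar v\|\ge c$, and $V_t\le C-cs_t$. This contradicts $o_t/s_t\to0$. So the sum is finite.

The sequence $X_t=l(\theta_t)/G_t$ is bounded and has steps $O(\epsilon_t)$. Let $X$ be a limit point; it vanishes off $S$. By Lemma \ref{lem:seq}, it is approached along a subsequence on which $\hat v_t\to\bar v$. Along a further subsequence, the weights defining $\hat v_t$ converge to some $\lambda\in\partial h(PX)$. Comparing coefficients gives $\lambda_{i(k)}X_k=\bar q_k\neq0$ on $S$. Hence $Y=\|w\|^2X$ is an equilibrium with classifier $w$. By finiteness, $X_t\to X$.

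\paragraph{\textbf{Step iii: the scale.}}
For $k\in S$ we have $m_{t,k}=-\log G_t-\log(NX_k)+o(1)$. Averaging with the weights $\bar q_k$ shows that $\ip{\bar v}{\theta_t}+\log G_t$ converges. By \eqref{eq:along}, so does $\ip{\bar v}{\theta_t}-\|\bar v\|^2s_t$. Hence $\epsilon_te^{\|\bar v\|^2s_t}$ tends to some $c_1>0$. The increments of $e^{\|\bar v\|^2s_t}$ then tend to $c_1\|\bar v\|^2$. Therefore $t\epsilon_t\to\|\bar v\|^{-2}=\|w\|^2$, and $\eta t\,l(\theta_t)\to Y$.

It follows that $\ip{z_k}{\theta_t-w\log t}$ converges for $k\in S$. For $k\notin S$, the coefficient of $z_k$ in $\theta_t-\theta_1$ has increments $O(\epsilon_te^{-cs_t}+t^{-2})$, so it converges. By linear independence, $\theta_t-w\log t$ converges. \qed

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}

Fix a signed equilibrium $Y^\star$, with its $F$, $\lambda$, $S$ and $w$. Put $Y_t=\eta t\,l(\theta_t)$. The estimates below hold for large $t$ whenever $Y_t$ lies in a small neighborhood $\mathcal U$ of $Y^\star$, which we shrink finitely many times. Constants are deterministic and may depend on $\eta$.

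\subsection{Reduction to a Smooth Recursion}
Let the columns of $Q$ be the images under $P^\top$ of a basis of the space $\mathcal L$ in Lemma \ref{lem:eq}. If $\mathcal L=\{0\}$, all terms containing $Q$ are absent. The space $\mathcal T=\ker Q^\top$ consists of those $u$ for which $Pu$ is constant on each positive level set of $F$. It contains $Y^\star$.

Since $h$ is polyhedral, $\lambda_t\in\partial h(PY_t)\subset\partial h(F)$. So $P^\top\lambda_t=P^\top\lambda+Q\nu_t$ with $\nu_t$ bounded. By Lemma \ref{lem:eq}, $\nu_t$ maximizes $\ip{\nu}{Q^\top Y_t}$ over a fixed neighborhood of $0$. Hence
\begin{equation}\label{eq:sharp}
\ip{\nu_t}{Q^\top Y_t}\ge c\|Q^\top Y_t\|.
\end{equation}
Define
\[
\mathcal K(Y)=\diag(Y)K\diag(Y),\qquad\beta(Y)=Y-\mathcal K(Y)P^\top\lambda,\qquad\Gamma(Y)=Q^\top\mathcal K(Y)Q.
\]
Then $\beta(Y^\star)=0$. The matrix $\Gamma(Y^\star)$ is positive definite, because $\mathcal L$ is supported on clients that own support vectors. By \eqref{eq:logistic}, $\log l_k$ changes in round $t$ by $-(1+O(1/t))\ip{z_k}{\theta_{t+1}-\theta_t}$. So \eqref{eq:rec} gives
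\begin{equation}\label{eq:Y}
Y_{t+1}=Y_t+\frac1t\bigl(\beta(Y_t)-\mathcal K(Y_t)Q\nu_t+\chi_t\bigr)+O(t^{-2}),\qquad
\chi_t=-\mathcal K(Y_t)\bigl((\zeta_t-\one)\odot P^\top\lambda_t\bigr).
\end{equation}
Let $\delta_t=\|\Gamma(Y^\star)^{-1/2}Q^\top Y_t\|$. On $\mathcal U$, both $\beta(Y)$ and $\Gamma(Y)-\Gamma(Y^\star)$ are small. Hence \eqref{eq:sharp} and \eqref{eq:Y} give
\begin{equation}\label{eq:dist}
\Ep_t\delta_{t+1}^2\le\delta_t^2-c\,\delta_t/t+C/t^2.
\end{equation}

Put $\mathcal R(Y)=\mathcal K(Y)Q\Gamma(Y)^{-1}Q^\top$ and $\Pi(Y)=Y-\mathcal R(Y)Y$. The map $\Pi$ is smooth near $Y^\star$ and takes values in $\mathcal T$. We have $\Pi(Y_t)=Y_t+O(\delta_t)$, and its derivative is $\Pi'(Y_t)=I-\mathcal R(Y_t)+O(\delta_t)$. Since $(I-\mathcal R)\mathcal KQ=0$, applying $\Pi$ removes the discontinuous term $\nu_t$ from \eqref{eq:Y}. With $\bar Y_t=\Pi(Y_t)$ and the smooth vector field $\bar\beta=(I-\mathcal R)\beta$ on $\mathcal T$,
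\begin{equation}\label{eq:Ybar}
\bar Y_{t+1}=\bar Y_t+\frac1t\bigl(\bar\beta(\bar Y_t)+\Pi'(Y_t)\chi_t\bigr)+O(\delta_t/t+t^{-2}).
\end{equation}

\subsection{Linearization}
Let $\mathcal A:\mathcal T\to\mathcal T$ be the derivative of $\bar\beta$ at $Y^\star$. Let $\mathcal T_S$ be the space of vectors in $\mathcal T$ that are supported on $S$. The matrix $\mathcal P=(I-\mathcal R(Y^\star))\mathcal K(Y^\star)$ is symmetric and positive semidefinite, with range $\mathcal T_S$.

\begin{lemma}\label{lem:lin}
If (S1) and (S2) hold, all eigenvalues of $\mathcal A$ are negative. Otherwise $\mathcal A$ has a positive eigenvalue with an eigenvector in $\mathcal T_S$.
\end{lemma}

\begin{proof}
For $k\notin S$, the $k$-th row of $\mathcal R(Y^\star)$ vanishes, so $(\mathcal Au)_k=(1-\ip{z_k}{w})u_k$. Thus $\mathcal T_S$ is invariant, and the eigenvalues on $\mathcal T/\mathcal T_S$ are negative. For $u\in\mathcal T_S$, differentiation gives $\mathcal Au=-\mathcal P\mathcal Hu$, where $\mathcal H=\diag(\lambda_{i(k)}/Y^\star_k)_{k\in S}$. By Sylvester's law of inertia, the eigenvalues of $-\mathcal A$ on $\mathcal T_S$ are real, and their signs are given by the signature of the form
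\[
\ip{u}{\mathcal Hu}=\sum_{k\in S}\lambda_{i(k)}\frac{u_k^2}{Y_k^\star},\qquad u\in\mathcal T_S.
\]

Suppose that a negative client owns two support vectors $k$ and $j$. Then $u=e_k-e_j$ has $Pu=0$, and the form is negative at $u$. Suppose next that (S2) fails on $I$. Let $u$ equal $Y^\star$ on $S_I$ and zero elsewhere. Then $u\in\mathcal T_S$, and the form equals $\alpha^S(S_I)=F_I\lambda(I)\le0$. By Assumption \ref{ass} it is negative.

Finally, suppose that both conditions hold. For a client with $F_i>0$ we have $\lambda_i\ne0$, and
\[
\sum_{k\in S_{\{i\}}}\lambda_i\frac{u_k^2}{Y^\star_k}\ge\lambda_i\frac{(Pu)_i^2}{F_i}.
\]
This is the Cauchy--Schwarz inequality if $\lambda_i>0$, and an identity by (S1) if $\lambda_i<0$. Let $x_I$ be the value of $Pu$ on a positive level set $I$. Then the form is at least $\sum_I\lambda(I)x_I^2/F_I$, which is nonnegative by (S2). The form vanishes only if $Pu=0$ and $u$ is proportional to $Y^\star$ within each client, that is, only if $u=0$.
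\end{proof}

\subsection{The Stable Case}
Suppose that (S1) and (S2) hold. By Lemma \ref{lem:lin}, $\mathcal T$ has an inner product, with norm $|\cdot|$, in which $\bar\beta(Y)$ and $Y-Y^\star$ have a nonpositive product for $Y\in\mathcal T$ near $Y^\star$. Put
\[
\mathcal V_t=|\bar Y_t-Y^\star|^2+\delta_t^2\asymp\|Y_t-Y^\star\|^2.
\]
The remainder in \eqref{eq:Ybar} contributes at most $C|\bar Y_t-Y^\star|\delta_t/t+C/t^2$. On a small $\mathcal U$, the negative term in \eqref{eq:dist} absorbs the first part. So $\Ep_t\mathcal V_{t+1}\le\mathcal V_t+C/t^2$.

The algorithm is homogeneous in time, so we may start its clock at a large $T$. By the maximal inequality for nonnegative supermartingales, $Y_t$ ever leaves $\mathcal U$ with probability at most $C(\mathcal V_T+1/T)$. This is below $\varepsilon$ for an open set of $\theta_T$. The set is nonempty because $l(\theta)$ takes every value in $(0,\infty)^M$. Choose $\mathcal U$ so that its closure contains no other equilibrium, and apply Theorem \ref{thm:conv}.

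\subsection{The Unstable Case}
Suppose that (S1) or (S2) fails, and let $\Omega=\{Y_t\to Y^\star\}$. We show that $\Pr(\Omega)=0$.

\paragraph{\textbf{Step i: an expanding coordinate.}}
Split $\mathcal T=E^{u}\oplus E^{cs}$ into the spectral subspaces of $\mathcal A$ with positive and nonpositive real parts, and let $U$ be the projection onto $E^u$. We use the center-stable manifold theorem \cite{kelley}. It provides a $C^2$ map $\phi:E^{cs}\to E^u$ near $0$, with $\phi(0)=0$ and $\phi'(0)=0$, whose graph, translated by $Y^\star$, is tangent to $\bar\beta$. Put
\[
D(Y)=U(Y-Y^\star)-\phi\bigl((I-U)(Y-Y^\star)\bigr).
\]
The $C^1$ function $D'\bar\beta$ vanishes where $D$ does. So it equals $\mathcal M(Y)D(Y)$, where $\mathcal M$ is continuous and $\mathcal M(Y^\star)=\mathcal A|_{E^u}$. Give $E^u$ an inner product in which $\ip{\mathcal M(Y)x}{x}\ge0$ for all $x$ and all $Y$ near $Y^\star$. By \eqref{eq:Ybar}, $D_t=D(\bar Y_t)$ satisfies
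\begin{equation}\label{eq:D}
D_{t+1}=D_t+\frac1t\bigl(\mathcal M(\bar Y_t)D_t+\tilde\chi_t\bigr)+r_t,\qquad\|r_t\|\le\varrho_t:=C(\delta_t/t+t^{-2}).
\end{equation}
Here $\tilde\chi_t=D'(\bar Y_t)\Pi'(Y_t)\chi_t$ is a bounded martingale difference.

\paragraph{\textbf{Step ii: the noise exceeds the remainder.}}
We claim that there is $c_0>0$ such that, almost surely on $\Omega$, for all large $T$,
\begin{equation}\label{eq:good}
\sum_{t\ge T}\varrho_t\le T^{-2/3},\qquad\sum_{t\ge T}t^{-2}\Ep_t\|\tilde\chi_t\|^2\ge c_0/T.
\end{equation}
Since $\delta_t$ is small on $\mathcal U$, \eqref{eq:dist} gives
\[
\Ep_t\bigl[(t+1)^{3/4}\delta_{t+1}^2\bigr]\le t^{3/4}\delta_t^2-ct^{-1/4}\delta_t+Ct^{-5/4}.
\]
Sum this from any fixed time until $Y_t$ leaves $\mathcal U$. It follows that $\sum t^{-1/4}\delta_t<\infty$ almost surely on $\Omega$, which gives the first bound.

By Lemma \ref{lem:lin}, the range of $\mathcal P$ contains a nonzero vector of $E^u$. So $U\mathcal Pe_k\ne0$ for some $k$, necessarily in $S$. At $Y^\star$ we have $D'\Pi'\mathcal K=U\mathcal P$. The $\zeta_{t,j}$ are independent and have positive variance since $\pi<1$. Hence $\Ep_t\|\tilde\chi_t\|^2\ge c\lambda_{t,i(k)}^2$ on $\mathcal U$.

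Now multiply \eqref{eq:Y} by $Q^\top$ and sum over $T\le t\le2T$. On $\Omega$ the martingale tail tends to zero, so $\sum_{t=T}^{2T}\nu_t/t\to0$. Therefore
\[
\sum_{t=T}^{2T}\frac{\lambda_{t,i(k)}}{t}\to\lambda_{i(k)}\log2\ne0.
\]
The Cauchy--Schwarz inequality gives the second bound.

\paragraph{\textbf{Step iii: escape.}}
Let $\Omega_T$ be the part of $\Omega$ on which $Y_t\in\mathcal U$ for all $t\ge T$ and \eqref{eq:good} holds. Its indicator tends to that of $\Omega$ almost surely. By L\'evy's zero--one law, $\Pr_T(\Omega_T)\to\mathbb I_\Omega$ in $L^1$. It therefore suffices to prove that $\Pr_T(\Omega_T)\le1-c$ for all large $T$. We may assume that $Y_T\in\mathcal U$.

Let $\tau$ be the first $t\ge T$ with $Y_t\notin\mathcal U$ or $\sum_{j=T}^t\varrho_j>T^{-2/3}$. Thus $\tau=\infty$ on $\Omega_T$. For a constant $L$, let $\tau'$ be the first $t\in[T,\tau)$ with $\|D_t\|\ge L/\sqrt T$, and $\tau'=\infty$ if there is none. Put $x=\Pr_T(\Omega_T,\ \tau'=\infty)$.

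Let $\hat D_t=D_t/\|D_t\|$, with $\hat D_t=0$ if $D_t=0$. For $t<\tau$, \eqref{eq:D} gives
\[
\|D_{t+1}\|\ge\|D_t\|+\ip{\hat D_t}{\tilde\chi_t}/t-\varrho_t.
\]
On $\Omega_T\cap\{\tau'<\infty\}$ we have $D_t\to0$. So the martingale $\sum_{\tau'\le t<\tau}\ip{\hat D_t}{\tilde\chi_t}/t$ ends below $-L/(2\sqrt T)$ there. Its conditional variance at time $\tau'$ is at most $C/T$. Fix $L$ so large that Chebyshev's inequality bounds the conditional probability of this by $1/2$. Then
\[
\Pr\nolimits_T(\Omega_T)\le x+\tfrac12\Pr\nolimits_T(\tau'<\infty)\le\tfrac12(1+x).
\]

It remains to bound $x$. If $\|D_T\|\ge L/\sqrt T$, then $x=0$. Otherwise, the process $D_t$ stopped at $\tau\wedge\tau'$ is bounded by $2L/\sqrt T$, since its steps are $O(1/T)$. Before it stops,
\[
\Ep_t\|D_{t+1}\|^2\ge\|D_t\|^2+t^{-2}\Ep_t\|\tilde\chi_t\|^2-4LT^{-1/2}\varrho_t.
\]
On an event of conditional probability $x$, it never stops, tends to zero and satisfies \eqref{eq:good}. Summing and taking expectations gives
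\[
\frac{4L^2(1-x)}{T}\ge\frac{c_0x}{T}-4LT^{-7/6}.
\]
So $x\le(4L^2+4LT^{-1/6})/(4L^2+c_0)$, which is bounded away from $1$ for large $T$. This proves Theorem \ref{thm:main}. \qed

\subsection{Proof of Corollary \ref{cor}}
If $w\ne\wmm$, the limit is signed, and almost surely it satisfies (S1) and (S2). The level set of a negative client contains a rank greater than $n-b$. By (S2) and \eqref{eq:rado}, it also contains a rank at most $a$. This proves (i).

For $a=b=1$, part (i) says that $F$ is constant at a signed limit. Consider a limit that is not signed. If some $F_i=0$, the index tends to infinity. Otherwise every $\lambda_i$ is positive. By \eqref{eq:rado}, every level set then contains rank $1$, so $F$ is constant. \qed

\section{Proof of Theorem \ref{thm:threshold}}

Write $h_\varphi$ to show the dependence on $\varphi$. Let $x^{\mathrm{top}}$ and $x^{\mathrm{bot}}$ be the means of the $a$ largest and the $b$ smallest entries of $x$. Then
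\[
h_\varphi(x)=x^{\mathrm{top}}+\frac{\varphi}{1-\varphi}(x^{\mathrm{top}}-x^{\mathrm{bot}}),\qquad x^{\mathrm{top}}-x^{\mathrm{bot}}\ge\frac{\osc(x)}{n}.
\]
So for $\varphi'<\varphi$,
\begin{equation}\label{eq:grow}
h_\varphi(x)-h_{\varphi'}(x)\ge\Bigl(\frac{\varphi}{1-\varphi}-\frac{\varphi'}{1-\varphi'}\Bigr)\frac{\osc(x)}{n}.
\end{equation}
In particular, every bounded subset of $\{\ip{\lambda}{\one}=1\}$ lies in some $\Lambda_\varphi$.

\subsection{Small Coefficients}
At an equilibrium, $(1-\varphi)\lambda=\lambda^A-\varphi\lambda^B$ with $\lambda^A\in A$, $\lambda^B\in B$ and $\ip{\lambda^B}{F}=F^{\mathrm{bot}}$. Hence
\[
\|\alpha^S_-\|_1=\ip{\lambda_-}{F}\le\frac{\varphi}{1-\varphi}F^{\mathrm{bot}}\le\frac{\varphi}{1-\varphi}h(F)=\frac{\varphi}{1-\varphi}\alpha^S(S).
\]
Equivalently,
\begin{equation}\label{eq:mass}
\|\alpha^S_-\|_1\le\varphi\|\alpha^S_+\|_1.
\end{equation}
Part (i) follows by taking $\underline\varphi$ to be the smallest nonzero value of $\|\alpha^S_-\|_1/\|\alpha^S_+\|_1$ over $S$, or $1$ if there is none.

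Let $N=1$ and $\varphi<\varphi_c$. If $F$ were constant, we would have $S=[n]$ and $p=\lambda\in\Lambda_\varphi$, which is false. So the limit of the index exceeds $1$. Now let $a=b=1$ as well. At a signed equilibrium, the level set of a negative client contains rank $n$, so $S=[n]$. Then \eqref{eq:mass} contradicts $\varphi<\varphi_c$. Hence $w=\wmm$. Since $\varphi_c>0$, the vector $p$ has a negative entry. So $S\ne[n]$, and the index diverges.

\subsection{Large Coefficients}
Constants here do not depend on $\eta$, and we may assume that $\eta$ is small. Let $r(\theta)=(\log f_i(\theta))_i$. By \eqref{eq:logistic}, its first and second derivatives are bounded. Let $\hat K(\theta)$ be the Gram matrix of the vectors $\nabla r_i(\theta)$, and put
\[
p(\theta)=\frac{\hat K^{-1}\one}{\ip{\one}{\hat K^{-1}\one}},\qquad\bar r=r-\ip{p(\theta)}{r}\one,\qquad
W=\min_{x\in\R}\ip{r-x\one}{\hat K^{-1}(r-x\one)}=\ip{\bar r}{\hat K^{-1}\bar r}.
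\]
On $\{G\le1\}$, each $-\nabla r_i$ is a nonnegative combination of the examples of client $i$. Its coefficients sum to a number in $[c',1]$, where $c'>0$ depends only on $n$ and $N$. So the eigenvalues of $\hat K$ are bounded above and below there, and $\sqrt W\asymp\|\bar r\|\asymp\osc(r)$. Also, $p(\theta)$ is bounded in terms of $n$, $N$ and the condition number of $K$. Choose $\overline\varphi$ so that $p(\theta)\in\Lambda_{\overline\varphi}$ on $\{G\le1\}$.

If $N=1$, then $-\nabla r_i=z_i(1-e^{-f_i})/f_i$. These scalar factors agree up to a factor $1+O(\sqrt W)$, so $p(\theta)=p+O(\sqrt W)$ for small $W$. In both (ii) and (iii), then, $p(\theta)$ is within $O(\sqrt W)$ of $\Lambda_{\varphi'}$ for a fixed $\varphi'<\varphi$. By \eqref{eq:grow},
\begin{equation}\label{eq:interior}
h(r)-\ip{p(\theta)}{r}\ge c\sqrt W-CW\qquad\text{when }G\le1\text{ and }W\text{ is small}.
\end{equation}

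Let $\theta_t$ be such a point. Put $\epsilon_t=\eta G_t$, $W_t=W(\theta_t)$ and $\Delta=r(\theta_{t+1})-r(\theta_t)$. By \eqref{eq:rec},
\[
\|\Delta\|\le C\epsilon_t,\qquad\Ep_t\Delta=-\eta\hat K(\lambda_t\odot f)+O(\epsilon_t^2).
\]
Since $\hat K$ is Lipschitz, $W_{t+1}\le(1+C\epsilon_t)\ip{\bar r+\Delta}{\hat K^{-1}(\bar r+\Delta)}$. Therefore
\[
\Ep_tW_{t+1}\le W_t-2\eta\ip{\bar r}{\lambda_t\odot f}+C\epsilon_tW_t+C\epsilon_t^2.
\]
We have $f_i=G_t(1+O(\sqrt{W_t}))$. Also $\lambda_t\in\partial h(r)$, because $r$ and $f$ are ordered in the same way. So
\[
\ip{\bar r}{\lambda_t\odot f}=G_t\bigl(h(r)-\ip{p(\theta_t)}{r}+O(W_t)\bigr).
\]
By \eqref{eq:interior}, there is $W_\circ>0$ such that
\[
\Ep_tW_{t+1}\le W_t-c\,\epsilon_t\sqrt{W_t}+C\epsilon_t^2\qquad\text{while }G_t\le1\text{ and }W_t\le W_\circ.
\]

At $\theta_1=0$ all losses are equal, so $W_1=0$. By Lemma \ref{lem:rate} and optional stopping, both conditions hold forever with probability at least $1-C\eta$. On that event, the supermartingale convergence theorem shows that $W_t$ converges and $\sum\epsilon_t\sqrt{W_t}<\infty$. Since $\sum\epsilon_t=\infty$, we get $W_t\to0$, and the index tends to $1$. For $N=1$ this forces $S=[n]$, that is, $w=\wls$. \qed

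\section{Proof of Theorem \ref{thm:fresh}}

As $d\to\infty$, in probability,
\[
K_{kj}\to\ip{\bar z_{i(k)}}{\bar z_{i(j)}}+\sigma^2\mathbb I\{k=j\},\qquad\ip{\bar z_i}{z_k}\to\ip{\bar z_i}{\bar z_{i(k)}}.
\]
By passing to subsequences, it suffices to treat a deterministic sequence of data sets with these limits, and an arbitrary sequence of classifiers $w_S$ of one of the three kinds. The limit of $K$ is positive definite, so $\alpha^S$ and $w_S$ are bounded. We may therefore assume that $S$ is fixed and that $\alpha^S\to\alpha$, where $\alpha_k=0$ off $S$.

Put $u=\sum_k\alpha_k\bar z_{i(k)}$ and $x_i=1-\ip{\bar z_i}{u}$. Then $\ip{\bar z_i}{w_S}\to\ip{\bar z_i}{u}$, and the margin constraints become
\[
\sigma^2\alpha_k\ge x_{i(k)}\quad\text{for all }k,\qquad\text{with equality for }k\in S.
\]
If $x_i>0$, all $N$ examples of client $i$ therefore lie in $S$. If $x_i=0$, all of its $\alpha_k$ vanish. If $x_i<0$, each of its examples in $S$ has a negative coefficient for large $d$. Let $m$ be the number of these examples. For $\wmm$ we have $m=0$, and for $\wls$ we have $m=N$. For $w\in\mathcal W_d$ we have $m\ge1$ because $F_i>0$, and so $m=1$ by (S1). In every case,
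\[
\sigma^2u=\sum_i\bigl(N(x_i)_+-m(x_i)_-\bigr)\bar z_i.
\]
This is the first-order condition of the strictly convex function \eqref{eq:expectile}, so $u=u_m$. \qed

\end{document}
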